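# Limits to learning mediator dependence from an outcome model in principal stratification with continuous treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonelli et al. (2023) showed that when principal ignorability fails, a linear outcome model can identify the scale parameter of a Gaussian process for the potential mediators. We determine how far this extends to an unknown stationary kernel. We use the undiscretized version of their model, with associative and dissociative strata defined by the range of the mediator trajectory. There are three main results: 1) if the violation is a known polynomial in the dose lag, the kernel is identified exactly when that polynomial is neither even nor odd; 2) over kernels of Matérn-type smoothness $\nu$, when the two principal effects differ, no smooth violation vanishing at lag zero allows the pair to be estimated faster than $n^{-\max(\nu,\,2\nu-2)/(4\nu+5)}$, and a linear-plus-quadratic violation attains this rate if the mean parameters are known or satisfy a rank condition, with logarithmic gaps only for $\nu<2$; 3) the exponential violation proposed by those authors identifies the kernel, but when the effects differ it allows no rate faster than a power of $1/\log n$.

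## 1 Introduction and background

Principal stratification (Frangakis and Rubin, 2002) compares potential outcomes among units that share the same potential mediator values. Only one such value is seen per unit, so their dependence is a central obstacle. For binary treatments and continuous mediators, one can fix a copula and assume principal ignorability (Lu et al., 2023), or try to learn the dependence from an outcome model (Bartolucci and Grilli, 2011; Schwartz et al., 2011). Wu and Antonelli (2024) showed that the second route needs strong parametric constraints. Recent work gives sharp sensitivity bounds without principal ignorability, again for binary treatments (Chen et al., 2026; Park et al., 2026).

The closest earlier work is Antonelli et al. (2023), who treat continuous treatments. They model the mediator trajectory as a Gaussian process with kernel $\sigma_S^2e^{-(t-u)^2/\rho}$, and let the outcome at dose $t$ depend on the mediator at dose $u$ through a coefficient $\beta(t,u)$. With the other parameters fixed, and under an injectivity condition, they prove that $\rho$ is identified. They remark that the conclusion carries over to other kernels, and leave the trade-off between flexibility and identification for future work.

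We ask what survives when the kernel is only assumed to be stationary. Those authors propose three forms of $\beta(t,u)=b(t-u)$, and the three behave differently.

| Violation $b(h)$ | Stationary kernel | Principal effects, when they differ |
|---|---|---|
| $\zeta h^j$ | not identified | not identified |
| $\zeta(e^{dh^2}-1)$ | identified | logarithmic rate at best |
| $\zeta_1h+\zeta_2h^2$, $\zeta_1\zeta_2\ne0$ | identified | minimax exponent $\max(\nu,2\nu-2)/(4\nu+5)$ |

The exponent in the last row cannot be improved by any twice continuously differentiable $\beta$ that vanishes on the diagonal. To our knowledge, these are the first minimax rates for principal effects under a continuous treatment with a kernel learned from the outcome.

The rates require sharp control of how the law of the range depends on the kernel. General Gaussian comparison inequalities lose a fractional power of the distance between covariances (Chatterjee, 2005; Chernozhukov et al., 2015). Nearly linear ones need a lower bound on the smallest eigenvalue (Fang and Koike, 2021; Chernozhukov et al., 2023), which fails for a continuous process on a fine grid. We prove a linear bound for smooth stationary processes. The idea of splitting off an independent Gaussian component for smoothing comes from that literature. Here a component of rank three is enough.

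## 2 Principal stratification framework

We observe $n$ independent copies of $(Y,S,T,X)$, where $T\in[0,1]$ is the treatment, $X$ holds covariates, $S=S(T)$ and $Y=Y(T)$. The full trajectory is $\boldsymbol S=\{S(u)\}_{u\in[0,1]}$.

### 2.1 Causal estimands

Let $Y^*$ be a potential outcome $Y(t_0)$ or a contrast $Y(t_1)-Y(t_0)$. Fix $\delta>0$ and write $\operatorname{range}(\boldsymbol S)=\max\boldsymbol S-\min\boldsymbol S$. The dissociative share and the dissociative and associative effects are

$$p=P\{\operatorname{range}(\boldsymbol S)\le\delta\},\quad \theta_D=E[Y^*\mid \operatorname{range}(\boldsymbol S)\le\delta],\quad \theta_A=E[Y^*\mid \operatorname{range}(\boldsymbol S)>\delta].$$

Our target is the pair $\theta=(\theta_D,\theta_A)$. We write $p(k)$ and $\theta(k)$ when only the kernel $k$ varies.

### 2.2 Assumptions and the observed data

**Assumption 1** (Linear Gaussian model).

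$$S(u)=m(u,X)+G(u),\qquad Y(t)=\lambda(t,X)+\psi(t)S(t)+\int_0^1\beta(t,u)S(u)\,du+\epsilon(t).$$

Here $(T,X)$, $G$ and $\epsilon$ are independent, and $\epsilon(t)\sim N(0,\sigma^2)$ with $\sigma>0$. The process $G$ is centered, continuous and Gaussian with covariance $k(u-u')$. The density of $T$ is bounded above and away from zero. The functions $\lambda,\psi$ are bounded, and $m(\cdot,x)$ is bounded in $C^2[0,1]$ uniformly in $x$. Finally, $\beta\in C^2([0,1]^2)$ and $\beta(t,t)=0$.

This is the model of Antonelli et al. (2023), including their constraint $\beta(t,t)=0$, with an integral in place of their sum over a grid. Principal ignorability corresponds to $\beta\equiv0$.

**Assumption 2** (Smoothness). For some $\nu>0$, $k$ belongs to the class $\mathcal K_\nu=\mathcal K_\nu(C_0)$ of kernels $k(h)=\int\cos(\omega h)f(\omega)\,d\omega$ whose even spectral density satisfies

$$C_0^{-1}1\{|\omega|\le1\}\le f(\omega)\le C_0(1+|\omega|)^{-2\nu-1}.$$

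For large $C_0$, the class contains any given Matérn kernel of smoothness at least $\nu$. We fix a squared exponential kernel $k_*(h)=\sigma_S^2e^{-h^2/\rho}$ and take $C_0$ so large that $k_*\in\mathcal K_\nu(C_0/2)$.

Define the residuals

$$\tilde S=S-m(T,X),\qquad \tilde Y=Y-\lambda(T,X)-\psi(T)S-\int_0^1\beta(T,u)m(u,X)\,du.$$

Given $T=t$ and $X$, they are centered and jointly normal, with variances $k(0)$ and $\sigma^2+\tau_k(t)$ and covariance $\xi_k(t)$, where

$$\xi_k(t)=\int_0^1\beta(t,u)k(t-u)\,du,\qquad \tau_k(t)=\int_0^1\!\!\int_0^1\beta(t,u)\beta(t,u')k(u-u')\,du\,du'.\tag{1}$$

The data therefore depend on $k$ only through the linear map $k\mapsto(k(0),\xi_k,\tau_k)$.

## 3 Identification of a stationary kernel

Suppose $\beta(t,u)=b(t-u)$. Then $\xi_k(t)=\int_{t-1}^tb(h)k(h)\,dh$, so

$$\xi_k'(t)=b(t)k(t)-b(t-1)k(1-t).$$

Taking $t=h$ and $t=1-h$ and eliminating $k(1-h)$ gives

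$$h(1-h)\mathcal D_b(h)\,k(h)=b(1-h)\xi_k'(h)+b(h-1)\xi_k'(1-h),\tag{2}$$

where

$$\mathcal D_b(h)=\frac{b(h)b(1-h)-b(-h)b(h-1)}{h(1-h)}.$$

For $b(h)=\zeta_1h+\zeta_2h^2$ we have $\mathcal D_b\equiv2\zeta_1\zeta_2$. For even or odd $b$ we have $\mathcal D_b\equiv0$.

**Theorem 1** (Identification). *Suppose Assumption 1 holds with $\beta(t,u)=b(t-u)$, and that $m,\lambda,\psi,b$ are known.*

*(a) Let $b$ be a polynomial that is neither even nor odd, or let $b(h)=\zeta(e^{dh^2}-1)$ with $\zeta\ne0$ and $d>0$. Then $k$ is identified on $[-1,1]$, even if $\sigma^2$ is unknown.*

*(b) Let $b$ be a nonzero even or odd polynomial, and let $k\in\mathcal K_\nu$ have a continuous, strictly positive spectral density. Then $k$ is not identified, even if $\sigma^2$ is known. If also $b$ has no nonzero integer root, then stationary kernels with the same observed law realize every dissociative share in $(0,p(k)]$, and every associative effect strictly between $\theta_A(k)$ and $EY^*$.*

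The proof is in Appendix A. Part (b) applies to every single power $\zeta h^j$, at the squared exponential kernel itself. In that case unlimited data give no positive lower bound on the dissociative share. Each alternative kernel lies in $\mathcal K_\nu(C)$ for some $C$, though not for a common $C$. Thus a violation of principal ignorability does not by itself identify a general kernel.

Stationarity cannot be dropped for any polynomial $b$. Take nonzero smooth $g_1,g_2$ with disjoint supports, both orthogonal to polynomials of degree at most $\deg b$. Adding a small multiple of $g_1(u)g_2(u')+g_2(u)g_1(u')$ to a Matérn kernel gives a covariance, since smooth functions lie in the Matérn reproducing kernel Hilbert space. The addition changes neither the variances nor the covariance of $(\tilde S,\tilde Y)$.

## 4 Rates for principal causal effects

### 4.1 Sensitivity of the effects to the kernel

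For a signed measure $\vartheta$ on $\mathbb R$, put $\|\vartheta\|_{(\gamma)}=\int(1+|\omega|)^\gamma\,d|\vartheta|$. Fix $\gamma>0$ and $C_1<\infty$. Let $\mathcal M_\gamma$ be the set of symmetric positive measures $\mu$ with $\|\mu\|_{(\gamma)}\le C_1$ and $d\mu\ge C_1^{-1}d\omega$ on $[-1,1]$.

**Theorem 2** (Gaussian comparison). *Suppose Assumption 1 holds. Let $k_0,k_1$ have spectral measures in $\mathcal M_\gamma$. Suppose $k_1(h)-k_0(h)=\int\cos(\omega h)\,d\vartheta(\omega)$ for $|h|\le1$, where $\vartheta$ is symmetric and $\|\vartheta\|_{(\gamma)}\le C_1$. Then*

$$|\theta(k_1)-\theta(k_0)|+|p(k_1)-p(k_0)|\le C\big\{\|\vartheta\|_{(0)}\log(e+1/\|\vartheta\|_{(0)})\big\}^{1/2}.$$

*If $\gamma=3$, the left side is also at most $C\|\vartheta\|_{(2)}$. The constant $C$ does not depend on $k_0,k_1,\vartheta$.*

The proof is in Appendix B. The first bound parallels Chatterjee (2005). The second is the linear bound needed for smooth trajectories.

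### 4.2 A lower bound for every smooth violation

Define

$$r_n=\begin{cases}n^{-(2\nu-2)/(4\nu+5)},&\nu\ge2,\\ n^{-\nu/(4\nu+5)},&0<\nu<2,\end{cases}\qquad l_n=\begin{cases}1,&\nu\ge2,\\ \log n,&0<\nu<2.\end{cases}$$

**Theorem 3** (Lower bound). *Suppose Assumption 1 holds, everything except $k$ is known, and $\theta_D(k_*)\ne\theta_A(k_*)$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\hat\theta}\sup_{k\in\mathcal K_\nu}P_k\{|\hat\theta-\theta(k)|\ge c\,r_n/l_n^2\}\ge1/4.$$

The proof is in Appendix C. It uses kernels that converge to $k_*$, so the bound already holds near the squared exponential model.

Some condition like $\theta_D\ne\theta_A$ is needed. With no covariates and constant $m$, symmetry gives $\theta_D=\theta_A=EY^*$ for every kernel. The condition is also easy to meet. Suppose $Y^*=Y(1)-Y(0)$, $\psi$ is constant and $E[S(1)-S(0)]>\delta$. Then $\theta_D-EY^*$ is a nonconstant affine function of $\psi$, so the condition fails for only one value of $\psi$.

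The exponents have an informal explanation. Add a ripple of wavelength $1/N$ and amplitude $a=N^{-\nu}$ to each trajectory. After its low-order effects are offset, its main trace is a change of order $a^2N^{-2}$ in $\xi_k$, confined to doses within $1/N$ of an endpoint. It is undetectable when $na^4N^{-5}$ is small. Yet it raises an interior maximum by about $a^2N^2$ if $a\le N^{-2}$, and by about $a$ otherwise. This produces the change of regime at $\nu=2$.

### 4.3 Attaining the lower bound

**Assumption 3** (Mean parameters). We have $\beta(t,u)=b(t-u)$ with $b(h)=\sum_{j=1}^J\zeta_jh^j$. Either $m,\lambda,\psi,b$ are known, or the following holds. The functions $m,\lambda,\psi$ have expansions in known finite bases with the regularity of Assumption 1. The basis for $m$ is linearly independent in $L^2(P_{T,X})$. So is the collection formed by the basis for $\lambda$, the basis for $\psi$ multiplied by $m$, and the functions $\int_0^1(t-u)^jm(u,x)\,du$ for $1\le j\le J$.

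This is a kernel-free version of the rank condition of Antonelli et al. (2023), related to the use of auxiliary variables by Jiang and Ding (2021). For example, it holds if $J=2$, $m=m_0(u)+xe^u$, $\lambda=\lambda_0(t)+\lambda_1x$, $\psi$ is polynomial, and $X$ is bounded and nondegenerate given $T$.

**Theorem 4** (Upper bound). *Suppose Assumptions 1–3 hold and $\mathcal D_b$ has no zero in $[0,1]$. There is an estimator, which uses $\nu$ and $C_0$ but not $\sigma^2$ or the law of $(T,X)$, such that*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{k\in\mathcal K_\nu}P_k\{|\hat\theta-\theta(k)|>Kr_nl_n^{1/2}\}=0.$$

The estimator and proof are in Appendix D. The theorem covers $b(h)=\zeta_1h+\zeta_2h^2$ with $\zeta_1\zeta_2\ne0$, the form used in the policing study of Antonelli et al. (2023). Under the conditions of Theorems 3 and 4, the minimax rate is exactly $r_n$ for $\nu\ge2$, and is $r_n$ up to logarithms for $\nu<2$. For the common choices $\nu=5/2,\ 3/2,\ 1/2$, the exponents are $1/5,\ 3/22,\ 1/14$.

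### 4.4 Weak identification under symmetric violations

**Theorem 5** (Logarithmic lower bound). *In the setting of Theorem 3, let $\beta(t,u)=b(t-u)$, where $b$ is entire, even or odd, and $b(1)\ne0$. There are $c>0$ and an exponent $C_\nu$ depending only on $\nu$ such that, for all large $n$,*

$$\inf_{\hat\theta}\sup_{k\in\mathcal K_\nu}P_k\{|\hat\theta-\theta(k)|\ge c(\log n)^{-C_\nu}\}\ge1/4.$$

The proof is in Appendix C. The theorem applies to $\zeta(e^{dh^2}-1)$, which identifies the kernel by Theorem 1. We do not determine the best exponent $C_\nu$.

## 5 Discussion

An outcome model can recover an entire stationary kernel from one dose per unit. Whether it does so at a useful rate depends on the symmetry of the violation, and among polynomial violations it is necessary to have both an even and an odd term. Even in the best case, the rate for range-based effects is slower than $n^{-1/2}$ at every finite smoothness. Any root-$n$ precision obtained from a parametric kernel therefore rests on that parametric form.

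Our results concern the continuum model, with Gaussian trajectories and treatment support equal to the interval of integration. The exponent $4\nu+5$ uses $\beta(t,t)=0$. A fixed coarse grid defines a different estimand and is not covered. Adaptation to $\nu$ and the exact logarithmic factor for $\nu<2$ remain open.

## Appendix A. Proof of Theorem 1

**Polynomials that are neither even nor odd.** If $\mathcal D_b\equiv0$, the rational function $b(h)/b(-h)$ has period one. It is then constant and equal to its limit $\pm1$ at infinity, so $b$ is even or odd. Otherwise $\mathcal D_b$ has finitely many zeros, and (2) and continuity determine $k$.

**The exponential violation.** Take $\zeta=1$ without loss of generality. Let $\Delta$ be the difference of two kernels giving the same observed law. The entire function $\tau_\Delta$ is constant on $[0,1]$, and hence everywhere. Expanding (1),

$$\tau_\Delta(t)=e^{2dt^2}I(t)+O(e^{dt^2+2d|t|})\quad(t\in\mathbb R),$$

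where the substitution $y=u+u'$, $h=u-u'$ gives

$$I(t)=\int_0^2e^{-2dty+dy^2/2}\int_0^{\min(y,2-y)}e^{dh^2/2}\Delta(h)\,dh\,dy.$$

So $I$ is entire of exponential type and is $O(e^{-dt^2/2})$ on the real line. Its Fourier transform is entire, and has compact support by the Paley–Wiener theorem. Hence $I\equiv0$. By uniqueness of Laplace transforms, the inner integral vanishes for all $y$. Differentiating gives $\Delta=0$ on $[0,1]$.

**Even or odd polynomials.** Let $z_1=0,z_2,\dots,z_J$ be the complex roots of $b$, with multiplicity. Put

$$e_b(h)=\prod_{j=1}^J\frac{\sin\pi(h-z_j)}{\pi(h-z_j)},\qquad \Delta_l(h)=e_b(h)\cos(\omega_lh),\qquad \omega_l=\pi(2l+J),\quad l\in\mathbb Z.$$

The roots are symmetric under negation and conjugation, so $e_b$ is even and real. Each factor is the Fourier transform of a bounded function on $[-\pi,\pi]$. Thus $e_b$ has a bounded signed spectral density $f_b$ supported in $[-\pi J,\pi J]$.

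The function $b\Delta_l$ has period one, so $\xi_{\Delta_l}$ is constant. Also $\tau_{\Delta_l}$ is a polynomial of degree at most $2J$. The vectors $v_l=(\Delta_l(0),\xi_{\Delta_l},\tau_{\Delta_l})$ therefore form a bounded subset of a finite-dimensional space.

The $\Delta_l$ with $l\ge0$ are linearly independent on $[-1,1]$, so some nonzero finite combination has vector zero. Its spectral density is bounded and compactly supported. Adding a small multiple of it to $k$ gives a different kernel with the same observed law.

Now suppose $b$ has no nonzero integer root. Then $e_b(0)\ne0$, and we rescale so that $e_b(0)=1$. Let $\alpha_l=c_Ne^{-|\omega_l|/N}$, normalized to sum to one, and put $\kappa_N=\sum_l\alpha_l\Delta_l$.

The factor with $z_1=0$ makes $f_b$ a convolution with the uniform density on $[-\pi,\pi]$. Hence $\sum_lf_b(\omega-\omega_l)=1/(2\pi)$ almost everywhere. The spectral density of $\kappa_N$ is then

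$$\sum_l\alpha_lf_b(\omega-\omega_l)=c_Ne^{-|\omega|/N}\{1/(2\pi)+O(1/N)\},$$

uniformly in $\omega$. So $\kappa_N$ is a covariance for large $N$, with $\kappa_N(0)=1$. Since $\sum_l|\alpha_{l+1}-\alpha_l|=O(1/N)$, summation by parts gives $\kappa_N(h)\to0$ for $0<|h|<1$.

Choose a finite set $\mathcal L$ such that $(v_l)_{l\in\mathcal L}$ is a basis for the span of all the $v_l$. Write $\sum_l\alpha_lv_l=\sum_{l\in\mathcal L}\alpha'_lv_l$. The $\alpha'_l$ are bounded in $N$. For a small fixed $a>0$, the function $k-a^2\sum_{\mathcal L}\alpha'_l\Delta_l$ therefore has spectral density at least $f/2$. Consequently

$$k_N=\Big(k-a^2\sum_{l\in\mathcal L}\alpha'_l\Delta_l\Big)+a^2\kappa_N$$

is a sum of two covariances and has the same observed law as $k$.

Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Apply this to the second summand at $M$ distinct points of $(0,1)$. It shows that $\limsup_Np(k_N)$ is at most the probability that $M$ independent $N(0,a^2)$ variables have range at most $\delta$. Letting $M\to\infty$ gives $p(k_N)\to0$.

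Since $k_N(0)=k(0)$, the second moment of $Y^*$ stays bounded, so $\theta_A(k_N)\to EY^*$. Every kernel on the segment from $k$ to $k_N$ has the same observed law. By Theorem 2, $p$ and $\theta_A$ are continuous on that segment, which gives all intermediate values. ∎

## Appendix B. Gaussian comparison for range strata

Below, $c$ and $C$ are positive constants that may change between lines. Let $G$ have spectral measure $\mu\in\mathcal M_\gamma$, and let $g=m(\cdot,x)$. Let $L(s)=a_0+\ell(s)$ be an affine functional on $C[0,1]$ with $|a_0|+\|\ell\|\le C$. Define

$$F_\mu(g)=E[L(g+G)\,1\{\operatorname{range}(g+G)\le\delta\}].$$

All bounds are uniform in $\mu$, $x$ and $L$. Both $p$ and $p\theta_D$ are averages over $X$ of such quantities, and

$$EY^*=p\theta_D+(1-p)\theta_A\tag{3}$$

does not depend on the kernel.

### B.1 Anti-concentration

The use of convexity to bound the density of a Gaussian supremum goes back to Tsirelson (1975).

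**Lemma 1.** *Let $g_0$ be continuous with $\|g_0\|_\infty\le\delta/8$.*

*(i) We have $c\le p\le1-c$.*

*(ii) Let $Q$ be a finite, convex, lower semicontinuous functional with $Q(s)\le-\delta/2$ whenever $\operatorname{range}(s)\le\delta/2$. Then, for all $\eta>0$,*
$$E[(1+|\ell(G)|)\,1\{|Q(g+g_0+G)|\le\eta\}]\le C\eta.$$

*(iii) For continuous $\phi$, $|F_\mu(g+g_0+\phi)-F_\mu(g+g_0)|\le C\|\phi\|_\infty$.*

*Proof.* The set $\mathcal M_\gamma$ is weakly compact, and $E\{G(u)-G(u')\}^2\le C|u-u'|^{\min(\gamma,2)}$. By Kolmogorov's criterion, the law of $G$ on $C[0,1]$ depends weakly continuously on $\mu$, and $\|G\|_\infty$ has uniformly bounded moments.

Each such law has full support. Indeed, suppose a signed measure on $[0,1]$ integrates $G$ to zero almost surely. Its entire Fourier transform then vanishes on $[-1,1]$, so the measure is zero. Probabilities of open sets are lower semicontinuous under weak convergence. Hence, for every $r>0$ and compact $\mathcal G\subset C[0,1]$,

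$$\inf_{\mu\in\mathcal M_\gamma,\ g'\in\mathcal G}P(\|g'+G\|_\infty<r)>0.\tag{4}$$

Taking $g'=g$ and $g'(u)=g(u)-3\delta u$, with $r=\delta/2$, proves (i).

For (ii), let $\Pi(y)=P\{Q(g+g_0+G)\le y\}$. Gaussian measures are log-concave (Borell, 1974), so $\log\Pi$ is concave. By (4), $\Pi(-\delta/2)\ge c$. For $\eta\le\delta/4$,

$$P\{|Q(g+g_0+G)|\le\eta\}\le\log\Pi(\eta)-\log\Pi(-\eta)\le 8\eta\delta^{-1}\log(1/c).$$

Larger $\eta$ are trivial. For the weight, use $1+|\ell(G)|\le e^{\ell(G)}+e^{-\ell(G)}$. Tilting by $e^{\pm\ell(G)}$ contributes a bounded factor and shifts the mean by $\pm\operatorname{Cov}(G(\cdot),\ell(G))$. These shifts lie in a fixed compact set, so the same bound applies.

Part (iii) follows from (ii) with $Q=\operatorname{range}-\delta$ and $\eta=2\|\phi\|_\infty$. ∎

### B.2 Second differences

Let $w(u)$ be $\int_0^{1/3}\sin(\omega u)\,d\omega$, normalized so that $w(1)=1$. This is a smooth increasing diffeomorphism of $[0,1]$. The functions $w,w^2,w^3$ are Fourier transforms of bounded functions on $[-1,1]$. By Cauchy–Schwarz, there is a fixed $\varsigma>0$ such that

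$$\tfrac12k(u-u')-\varsigma^2\sum_{l=1}^3w(u)^lw(u')^l$$

is positive semidefinite. We may therefore write

$$g+G=s+Z_1w,\qquad s=g+G^\circ+Z_2w^2+Z_3w^3,\tag{5}$$

where $Z_l\sim N(0,\varsigma^2)$, $G^\circ$ is a centered continuous Gaussian process, and all four are independent.

For $i=(u,u')$ with $u>u'$, put $d_i=w(u)-w(u')$ and $s[i]=\{s(u)-s(u')\}/d_i$. Define

$$A(s)=\max_i\{s[i]-\delta/d_i\},\qquad B(s)=A(-s),\qquad Q=A+B.$$

The maximum is attained because the objective tends to $-\infty$ as $d_i\to0$. Directly from the definition,

$$\operatorname{range}(s+zw)\le\delta\iff B(s)\le z\le-A(s).$$

Also $Q(s+zw)=Q(s)$, and $Q$ satisfies the hypotheses of Lemma 1(ii).

Put $H_j(y,y')=E[Z_1^j1\{y'\le Z_1\le-y\}]$ for $j=0,1$. Then

$$F_\mu(g)=E\big[L(s)H_0(A(s),B(s))+\ell(w)H_1(A(s),B(s))\big].\tag{6}$$

Each $H_j$ is bounded and Lipschitz, with bounded second derivatives on either side of the line $y+y'=0$.

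Write $\nabla^2_\phi A(s)=A(s+\phi)+A(s-\phi)-2A(s)$, and likewise for other functionals. Let $\|\phi\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant.

**Lemma 2.** *If $\gamma=3$, then $|\nabla^2_\phi F_\mu(g)|\le C\|\phi\|_{\rm Lip}^2$.*

*Proof.* Let $\eta=\|\phi\|_{\rm Lip}$. The claim is trivial for $\eta>1$, so assume $\eta\le1$. Put $\Lambda=1+\|s\|_{\rm Lip}$.

*Step 1: reduction to two fixed directions.* Comparing with the pair $(1,0)$ shows that every maximizer for $A(s)$ or $A(s\pm\phi)$ has $d_i\ge c/\Lambda$. We have

$$w^2[i]=w(u)+w(u'),\qquad 4w^3[i]=3(w^2[i])^2+d_i^2.$$

For two pairs $i,j$ with $d_i,d_j\ge c/\Lambda$, put $z=\max_{l=2,3}|w^l[i]-w^l[j]|$. The identities give $|d_i-d_j|\le C\Lambda z$. So the endpoints of $i$ and $j$ differ by at most $C\Lambda z$, and

$$|\phi[i]-\phi[j]|\le\eta'z,\qquad \eta'=C\eta\Lambda^2.$$

Let $j$ maximize for $s$ and $i$ for $s+\phi$. For a suitable sign and $l\in\{2,3\}$,

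$$A(s+\phi)-A(s)-\phi[j]\le A(s\pm\eta'w^l)-A(s)\mp\eta'w^l[j]\le\nabla^2_{\eta'w^l}A(s).$$

The last inequality holds because the middle expression with the opposite sign is nonnegative. Adding the corresponding bound for $-\phi$ gives

$$0\le\nabla^2_\phi A(s)\le2\sum_{l=2,3}\nabla^2_{\eta'w^l}A(s).$$

*Step 2: averaging.* Fix $l$, and condition on $s'=s-Z_lw^l$. The function $y\mapsto A(s'+yw^l)$ is convex with slopes in $[0,3]$. Its second difference with step $t>0$ is nondecreasing in $t$ and has integral at most $3t^2$ over $y\in\mathbb R$.

Put $\Lambda'=1+\|s'\|_{\rm Lip}$. On $\{Z_l\in[q,q+1]\}$ we have $\Lambda\le C\Lambda'(1+|q|)$. Summing over integers $q$,

$$E[\Lambda\nabla^2_{\eta'w^l}A(s)\mid s']\le C\eta^2\Lambda'^5\sum_qe^{-cq^2}(1+|q|)^5.$$

The derivative of $G$ has spectral measure $\omega^2d\mu$. Since $\gamma=3$, Kolmogorov's criterion bounds all moments of $\|G\|_{\rm Lip}$. Jensen's inequality passes these bounds to the independent summand $s'-g$. The same argument applies to $B$, so

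$$E[\Lambda\{\nabla^2_\phi A(s)+\nabla^2_\phi B(s)\}]\le C\eta^2.$$

*Step 3: composition.* Adding $\pm\phi$ changes $A$ and $B$ by at most $C\eta$. Use Taylor's theorem away from the line $y+y'=0$, and the Lipschitz bound near it. The second difference of the integrand in (6) is then at most

$$C(1+|L(s)|)\big\{\nabla^2_\phi A(s)+\nabla^2_\phi B(s)+\eta^2+\eta1\{|Q(s)|\le C\eta\}\big\}$$

in absolute value. Step 2 handles the first three terms. Lemma 1(ii) handles the last, because $Q(s)=Q(g+G)$ and $|L(s)|\le E[|L(g+G)|\mid s]$. ∎

### B.3 Proof of Theorem 2

Let $W$ be an independent centered stationary Gaussian process with spectral measure $\mu'$, where $\|\mu'\|_{(\gamma)}\le C_1$. Then $F_{\mu+\mu'}(g)=EF_\mu(g+W)$.

By Lemma 1(iii), the change in $F$ is at most $CE\|W\|_\infty$. The canonical metric of $W$ is at most $\min\{2\|\mu'\|_{(0)}^{1/2},\,C|u-u'|^{\min(\gamma,2)/2}\}$. The entropy integral bound (Dudley, 1967) gives

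$$|F_{\mu+\mu'}(g)-F_\mu(g)|\le C\{\|\mu'\|_{(0)}\log(e+1/\|\mu'\|_{(0)})\}^{1/2}.$$

Now let $\gamma=3$. Suppose first that $\mu'$ has total mass $a^2$ on $\{\pm\omega\}$. Then $E\|W\|_{\rm Lip}^2\le Ca^2(1+|\omega|)^2$. Symmetry of $W$ and Lemma 2 give

$$|F_{\mu+\mu'}(g)-F_\mu(g)|=\tfrac12|E\nabla^2_WF_\mu(g)|\le C\|\mu'\|_{(2)}.$$

Adding frequencies one at a time extends this to finitely supported $\mu'$, with all intermediate measures in $\mathcal M_3$ after doubling $C_1$. A general $\mu'$ is a weak limit of such measures, obtained by moving mass toward zero. The bound passes to the limit, since Lemma 1(ii) gives $P\{\operatorname{range}(g+G)=\delta\}=0$ and the integrands are uniformly integrable.

Finally, let $\mu_0,\mu_1$ be the spectral measures of $k_0,k_1$, and let $\vartheta=\vartheta_+-\vartheta_-$ be the Jordan decomposition. The measures $\mu_0+\vartheta_+$ and $\mu_1+\vartheta_-$ define the same process on $[0,1]$. So both claimed bounds hold for $F_{\mu_1}(g)-F_{\mu_0}(g)$, uniformly in $x$. Average over $X$, and use (3) and Lemma 1(i). ∎

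### B.4 A ripple shrinks the dissociative stratum

Fix a $C^\infty$ covariance $\kappa$ supported in $[-1,1]$ with $\kappa(0)=1$, such as the normalized autocorrelation of a smooth bump. Then $1-\kappa(y)\ge cy^2$ for $|y|\le1$.

**Lemma 3.** *Let $G$ have kernel $k_*$, and let $W$ be an independent centered Gaussian process with kernel $a^2\kappa(N\cdot)$. There is $c_0>0$ with the following property. If $a\le c_0$, $N\ge1/c_0$, $\|g_0\|_\infty\le c_0$ and $\max(1,\|g_0\|_{C^2})\le\Gamma$, then*

$$P\{\operatorname{range}(g+g_0+G)\le\delta\}-P\{\operatorname{range}(g+g_0+G+W)\le\delta\}\ge c\min(a,a^2N^2/\Gamma)-Ca^2\log^2(1/a).$$

*Proof.* Use (5) with $g+g_0$ in place of $g$. Select maximizers $i=(u,u')$ for $A=A(s)$ and $j$ for $B=B(s)$, measurably in $s$. Then

$$A(s+W)=A+W[i]+R\ \text{ with }R\ge0,\qquad B(s+W)\ge B-W[j].$$

Since $H_0$ is nonincreasing in each argument, the difference of probabilities is at least $EI_1-|EI_2|$, where

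$$I_1=H_0(A+W[i],B-W[j])-H_0(A+W[i]+R,B-W[j])\ge0,$$
$$I_2=H_0(A+W[i],B-W[j])-H_0(A,B).$$

*The term $I_2$.* Take $c_0\le\delta/8$. Comparison with $(1,0)$ gives $d_i,d_j\ge c/\Lambda$, where now $\Lambda=1+\|s-g_0\|_{\rm Lip}$ has Gaussian tails. Given $s$, the variables $W[i],W[j]$ are centered normal with standard deviations at most $Ca\Lambda$.

Put $\eta=Ca\log(1/a)$ with $C$ large. The event $\Omega=\{|W[i]|+|W[j]|\le\eta\}$ has probability at least $1-Ca^2$ and is invariant under $W\mapsto-W$. Symmetrizing and using Lemma 1(ii),

$$|EI_2|\le Ca^2+C\eta^2+C\eta P\{|Q(s)|\le\eta\}\le C\eta^2.$$

*The term $I_1$.* Let $s_0=2\delta w(1-w)$. Then $A(s_0)=B(s_0)=(2-2\sqrt2)\delta$, and the unique maximizer for $A(s_0)$ has $w(u)=2^{-1/2}$ and $u'=0$. Consider the event

$$\Omega'=\{\|s-g_0-s_0\|_\infty\le c_0,\ \|s-g_0\|_{C^2}\le C\}.$$

For small $c_0$, on $\Omega'$ we have $A,B\in[-\delta,-\delta/2]$, $w(u)\in[0.6,0.8]$ and $d_i\ge1/2$. The process $s-g_0-g$ is smooth, and it has full support because its covariance dominates $k_*/2$. Compactness, as in (4), gives $P(\Omega')\ge c$ for large $C$. On $\Omega\cap\Omega'$, the formula for $H_0$ gives $I_1\ge c\min(R,1)$.

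Put $y=\min(1/N,aN/\Gamma)$ and $i'=(u+y,u')$. On $\Omega'$, the objective defining $A(s)$ has zero derivative in its first coordinate at $u$, and second derivative at most $C\Gamma$ in absolute value. Hence

$$R\ge W[i']-W[i]-C\Gamma y^2\ge W[i']-W[i]-CaNy.$$

Moreover,

$$W[i']-W[i]=\frac{W(u+y)-W(u)}{d_{i'}}+\{W(u)-W(u')\}\Big(\frac1{d_{i'}}-\frac1{d_i}\Big).$$

Given $s$, this is centered normal with standard deviation at least $caNy-Cay\ge c'aNy$. Thus $R\ge aNy$ with conditional probability at least $c$. It follows that $EI_1\ge caNy-Ca^2$, and $aNy=\min(a,a^2N^2/\Gamma)$. ∎

## Appendix C. Proofs of the lower bounds

We use the two-point method (Tsybakov, 2009, Chapter 2). If two sample laws have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the distance between the targets, with probability at least $1/4$.

The covariance matrix of $(\tilde S,\tilde Y)$ has bounded entries and determinant at least $\sigma^2k(0)$. So for $k_0,k_1\in\mathcal K_\nu$ with difference $\Delta$ and $\Delta(0)=0$,

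$$\mathrm{KL}\le Cn\int_0^1\{\xi_\Delta(t)^2+\tau_\Delta(t)^2\}\,dt.\tag{7}$$

We will also use

$$\tau_\Delta(t)=2\int_0^1\Delta(h)M_t(h)\,dh,\qquad M_t(h)=\int_0^{1-h}\beta(t,u)\beta(t,u+h)\,du.\tag{8}$$

By (3), $p=(\theta_A-EY^*)/(\theta_A-\theta_D)$ is a Lipschitz function of $\theta$ near $\theta(k_*)$. In both constructions below, Theorem 2 gives $\theta(k_0),\theta(k_1)\to\theta(k_*)$. It is therefore enough to separate $p(k_0)$ from $p(k_1)$.

### C.1 Proof of Theorem 3

Let $N_0=n^{1/(4\nu+5)}$ and $N=KN_0$ with $K\ge1$. Solve the Vandermonde system

$$\sum_{i=1}^3\alpha_ii^{-l}=-K^{-l},\qquad l=0,1,2.$$

The solution satisfies $|\alpha_i|\le\bar\alpha$ uniformly in $K$. For amplitudes with $a_1^2\ge2\bar\alpha a^2$, define

$$k_W=a^2\kappa(N\cdot),\qquad \Delta=k_W+a^2\sum_i\alpha_i\kappa(iN_0\cdot),$$
$$k_0=k_*+a_1^2\sum_i\kappa(iN_0\cdot),\qquad k_1=k_0+\Delta.$$

The spectral density of $a^2\kappa(N\cdot)$ is at most $Ca^2N^{2\nu}(1+|\omega|)^{-2\nu-1}$. Hence $k_0,k_1\in\mathcal K_\nu$ when $aN^\nu$ and $a_1N_0^\nu$ are small enough.

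*Divergence.* The function $\Delta$ is even, bounded by $Ca^2$ and supported in $|h|\le1/N_0$. By the choice of the $\alpha_i$,

$$\Delta(0)=\int_0^1\Delta(h)\,dh=\int_0^1h\Delta(h)\,dh=0.$$

Since $M_t$ is bounded in $C^2$, (8) gives $|\tau_\Delta|\le Ca^2N_0^{-3}$.

Next, $\beta(t,u)=\beta_1(t)(u-t)+O((u-t)^2)$ with $\beta_1$ bounded. So $|\xi_\Delta|\le Ca^2N_0^{-2}$ everywhere. For $t\in[1/N_0,1-1/N_0]$, the linear term integrates to zero by evenness, and $|\xi_\Delta(t)|\le Ca^2N_0^{-3}$. By (7),

$$\mathrm{KL}\le Cna^4N_0^{-5}=C(aN_0^\nu)^4.$$

*Separation for $\nu\ge2$.* Take $a=\epsilon_0N^{-\nu}$ and $a_1^2=2\bar\alpha a^2$. A small constant $\epsilon_0$, independent of $K$, ensures class membership, $\mathrm{KL}\le1/2$ and $aN^2\le1$. Lemma 3 with $g_0=0$ and $\Gamma=1$ gives

$$p(k_*)-p(k_*+k_W)\ge ca^2N^2$$

for large $n$. The linear bound of Theorem 2 gives

$$|p(k_0)-p(k_*)|+|p(k_1)-p(k_*+k_W)|\le Ca^2N^2/K^2.$$

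Neither constant depends on $K$. For a large fixed $K$, we obtain $p(k_0)-p(k_1)\ge c'a^2N^2\ge c''r_n$.

*Separation for $\nu<2$.* Take $K=\log n$, $a=N_0^{-\nu}/\log^2n$ and $a_1=a\log n$. Then $aN^\nu$, $a_1N_0^\nu$ and $\mathrm{KL}$ all tend to zero.

Let $U_1,U_2,U_3$ be independent centered Gaussian processes with kernel $\kappa$. Put

$$V_0=\sum_ia_1U_i(iN_0\cdot),\qquad V_1=\sum_i(a_1^2+\alpha_ia^2)^{1/2}U_i(iN_0\cdot).$$

With $G$ and $W$ as in Lemma 3, independent of these, $G+V_0$ has kernel $k_0$ and $G+V_1+W$ has kernel $k_1$.

By Gaussian tail bounds on unit intervals and a union bound, $\|U_i\|_{C^2[0,3N_0]}\le C\sqrt{\log n}$ outside an event of probability $a^2$. Off that event, for large $n$,

$$\|V_0\|_\infty+\|V_1\|_\infty\le c_0,\qquad\|V_1-V_0\|_\infty\le\frac{Ca}{\sqrt{\log n}},\qquad\|V_1\|_{C^2}\le\frac{CaN^2}{\sqrt{\log n}}.$$

By Lemma 1(iii), replacing $V_0$ with $V_1$ changes the share by $o(a)$. Since $aN^2\to\infty$, Lemma 3 applies conditionally with $g_0=V_1$ and $\Gamma=aN^2$. It shows that adding $W$ lowers the share by at least $ca$. Thus $p(k_0)-p(k_1)\ge c'a=c'r_n/\log^2n$. ∎

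### C.2 Proof of Theorem 5

Write $b(-h)=\iota b(h)$ with $\iota=\pm1$. Choose $h_0\in(0,1/4)$ so that $b$ has no zero in $[1-h_0,1+h_0]$. Set

$$r=\lceil\max(2\nu+1,5)\rceil,\qquad D=\lceil\log_2n\rceil,\qquad N=D^{4r+4},\qquad a=N^{-r/2}.$$

*The perturbation.* Let $\chi(h)=h^{r+1}(h_0-h)^{r+1}$ on $[0,h_0]$, and zero elsewhere. Define

$$q(h)=a^2\{\kappa(Nh)-\kappa(h/h_0)-(\chi P_0)(|h|)\},$$

where $P_0$ is the unique polynomial of degree at most $D$ such that

$$\int_0^{h_0}\frac{q(h)P(h)}{b(1-h)}\,dh=0\quad\text{for all polynomials }P\text{ of degree at most }D.\tag{9}$$

It exists because the weight $\chi(h)/b(1-h)$ has constant sign.

Taking $P=P_0$ gives $\int\chi P_0^2\le C\|P_0\|_\infty$, with norms on $[0,h_0]$. Markov's inequality states that $\|P'\|_\infty\le2D^2\|P\|_\infty/h_0$. So $|P_0|\ge\|P_0\|_\infty/2$ on an interval of length $cD^{-2}$, over which $\chi$ has integral at least $cD^{-2r-4}$. Hence $\|P_0\|_\infty\le CD^{2r+4}$. Applying Markov's inequality $r$ more times gives $\|\chi P_0\|_{C^r}\le CN$.

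Let $\tilde q(y)=q(y)b(y)/b(1-y)$ for $|y|\le h_0$, and zero elsewhere. Put

$$\Delta(h)=q(h)+\iota\,\tilde q(1-|h|).$$

*Divergence.* We have $\Delta(0)=0$, and on $[0,1]$,

$$(b\Delta)(h)=(bq)(h)+\iota(bq)(1-h).$$

It follows that $\xi_\Delta'(t)=(b\Delta)(t)-\iota(b\Delta)(1-t)=0$. So $\xi_\Delta\equiv(1+\iota)\int_0^{h_0}bq$. By (8),

$$\tau_\Delta(t)=2\int_0^{h_0}\frac{q(h)}{b(1-h)}\{b(1-h)M_t(h)+\iota b(h)M_t(1-h)\}\,dh.$$

Both quantities integrate $q(h)/b(1-h)$ against an entire function that is bounded on the unit disc uniformly in $t$. Subtract its Taylor polynomial of degree $D$, using (9). Since $\|q\|_\infty\le C$, both are $O(2^{-D})$. By (7), $\mathrm{KL}\le Cn4^{-D}\to0$ for any two kernels in $\mathcal K_\nu$ with difference $\Delta$.

*Separation.* Let $k_W=a^2\kappa(N\cdot)$. The function $\Delta-k_W$ has two parts. One has bounded support and $C^r$ norm at most $Ca^2N$. The other consists of two shifted or reflected copies of $\iota a^2\kappa(Ny)b(y)/b(1-y)$. Because $b(0)=0$, the $l$th derivative of the latter has $L^1$ norm at most $Ca^2N^{l-2}$. So the spectral density of $\Delta-k_W$ is bounded in absolute value by

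$$\bar f(\omega)=Ca^2\{N(1+|\omega|)^{-r}+N^{-2}(1+|\omega|/N)^{-r}\}.$$

Obtain $k_0$ by adding $\bar f$ to the spectral density of $k_*$, and let $k_1=k_0+\Delta$. Both spectral densities exceed that of $k_*$ by an amount between $0$ and $CN^{-1}(1+|\omega|)^{-r}$. Both kernels therefore lie in $\mathcal K_\nu$ and have bounded third spectral moments.

Since $\int(1+|\omega|)^2\bar f\le Ca^2N$, Theorem 2 and Lemma 3 give

$$p(k_0)-p(k_1)\ge ca^2N^2-Ca^2(N+\log^2N)\ge c'N^{2-r}.$$

This proves the theorem with $C_\nu=(4r+4)(r-2)$. ∎

## Appendix D. Proof of Theorem 4

All $O_P$ statements are uniform over $k\in\mathcal K_\nu$. Put $N=n^{1/(4\nu+5)}$.

**Mean parameters.** If they are unknown, first regress $S$ on the basis for $m$. Then regress $Y$ on the collection in Assumption 3, with $\hat m$ in place of $m$. This uses

$$E[Y\mid T=t,X=x]=\lambda(t,x)+\psi(t)m(t,x)+\int_0^1b(t-u)m(u,x)\,du,$$

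which does not involve $k$. The regressors are bounded, the limiting Gram matrices are nonsingular, and the error variances are uniformly bounded. So all coefficients are estimated with error $O_P(n^{-1/2})$.

**Extending the kernel.** Only lags up to one affect the data, so we extend by reflection (Hestenes, 1941). Fix an integer $r>2\nu+1/2$. Choose $\alpha_1,\dots,\alpha_{r+1}$ with

$$\sum_i\alpha_i(-i)^l=1,\qquad l=-1,0,\dots,r-1.$$

Let $\chi$ be smooth, zero on $(-\infty,1/2]$ and equal to one near $1$. Let $\mathcal Ek$ be the even function that equals $k$ on $[-1,1]$ and satisfies $\mathcal Ek(1+y)=\sum_i\alpha_i(\chi k)(1-iy)$ for $y>0$. The map $\mathcal E$ is bounded on even functions in $L^2(\mathbb R)$ and in $H^r(\mathbb R)$.

The signed spectral density of $\mathcal Ek$ is

$$\tilde f_k(\omega)=\frac1\pi\int_0^1k(h)\Xi_\omega(h)\,dh,\qquad \Xi_\omega(h)=\cos\omega h+\chi(h)\sum_i\frac{\alpha_i}{i}\cos\Big\{\omega\Big(1+\frac{1-h}{i}\Big)\Big\}.$$

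The condition for $l=-1$ ensures $\Xi_\omega(1)=0$.

Split $k$ at frequency $R\ge1$. The high part has squared $L^2$ norm at most $CR^{-4\nu-1}$. The low part has squared $H^r$ norm at most $CR^{2r-4\nu-1}$. Hence $\int_{|\omega|>R}\tilde f_k^2\le CR^{-4\nu-1}$, and Cauchy–Schwarz gives

$$\int_R^{2R}|\tilde f_k(\omega)|\,d\omega\le CR^{-2\nu}.\tag{10}$$

**Inversion.** Put $\phi_\omega(h)=\{\Xi_\omega(h)-\Xi_0(h)\}/(\pi h)$. This function vanishes at $0$ and $1$, and

$$\|\phi_\omega\|_{H^1[0,1]}\le C(1+|\omega|)^{3/2}.$$

For the term $(\cos\omega h-1)/h$, this follows by scaling, since $(\cos y-1)/y$ lies in $H^1(\mathbb R)$. The remaining terms are supported away from zero and have norm $O(1+|\omega|)$.

By (2), $hk(h)=P_1(h)\xi_k'(h)+P_2(h)\xi_k'(1-h)$, where

$$P_1(h)=\frac{b(1-h)}{(1-h)\mathcal D_b(h)},\qquad P_2(h)=\frac{b(h-1)}{(1-h)\mathcal D_b(h)}.$$

These are smooth on $[0,1]$, and locally smooth in the coefficients of $b$. Put $\Phi_\omega(t)=(\phi_\omega P_1)(t)+(\phi_\omega P_2)(1-t)$. Integration by parts has no boundary terms and gives

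$$U_k(\omega):=\tilde f_k(\omega)-\tilde f_k(0)=\int_0^1\phi_\omega(h)\,hk(h)\,dh=-\int_0^1\Phi_\omega'(t)\xi_k(t)\,dt.$$

**Estimating $U_k$.** Let $i(t)$ index the observed dose nearest to $t$. Let $\Lambda(t)$ be the length of the cell $\{t':i(t')=i(t)\}$. If $\Lambda(t)>y$, then one of eight fixed intervals of length $y/4$ near $t$ lies in $[0,1]$ and contains no dose. Thus $P\{\Lambda(t)>y\}\le8e^{-cny}$ and $E\Lambda(t)\le C/n$.

Following the weighting of Gasser and Müller (1979), put $\tilde\xi(t)=\tilde S_{i(t)}\tilde Y_{i(t)}$. Given the doses, the products $\tilde S_i\tilde Y_i$ are independent, with means $\xi_k(T_i)$ and bounded variances. The conditional variance of $\int\Phi_\omega'\tilde\xi$ is therefore at most $C\int\Lambda\,\Phi_\omega'^2$. Since $\xi_k$ is uniformly Lipschitz, the conditional bias is at most $C\int\Lambda|\Phi'_\omega|$. Hence

$$E\Big|\int\Phi_\omega'(\tilde\xi-\xi_k)\Big|\le Cn^{-1/2}(1+|\omega|)^{3/2}.$$

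Define $\hat\xi$ and $\hat\Phi_\omega$ in the same way from the estimated mean parameters, and put $\hat U(\omega)=-\int\hat\Phi_\omega'\hat\xi$. This is defined whenever $\mathcal D_{\hat b}$ has no zero in $[0,1]$, an event whose probability tends to one.

Each residual product changes by at most $O_P(n^{-1/2})(1+S_i^2+Y_i^2)$. So $\|\hat\xi-\tilde\xi\|_{L^2}=O_P(n^{-1/2})$ and $\|\hat\xi\|_{L^2}=O_P(1)$. Also $\|\hat\Phi_\omega'-\Phi_\omega'\|_{L^2}\le O_P(n^{-1/2})\|\phi_\omega\|_{H^1}$, simultaneously in $\omega$. Therefore

$$\int_0^{2N}|\hat U-U_k|\,d\omega=O_P(n^{-1/2}N^{5/2})=O_P(N^{-2\nu}).$$

**The estimator.** Choose $\hat k$ to minimize $\int_0^{2N}|\hat U-U_{k'}|$ to within $1/n$. The minimization is over $k'$ in a countable subset of $\mathcal K_\nu$ that is dense in the supremum norm on $[0,1]$. Let $\hat\theta$ be the value of $\theta$ under $\hat k$, the estimated mean parameters and the empirical law of $X$.

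Put $\vartheta=\tilde f_{\hat k}-\tilde f_k$, viewed also as a signed measure. It represents $\hat k-k$ on $[-1,1]$. By the triangle inequality,

$$\int_0^{2N}|\vartheta(\omega)-\vartheta(0)|\,d\omega=O_P(N^{-2\nu}).$$

Restricting to $[N,2N]$ and using (10) gives $N|\vartheta(0)|=O_P(N^{-2\nu})$. Hence $\int_0^{2N}|\vartheta|=O_P(N^{-2\nu})$. Summing (10) over higher dyadic frequencies gives

$$\|\vartheta\|_{(0)}=O_P(N^{-2\nu}),\qquad\text{and}\qquad\|\vartheta\|_{(2)}=O_P(N^{2-2\nu})\ \text{ if }\nu\ge2.$$

Also $\|\vartheta\|_{(\gamma)}\le C$ for each fixed $\gamma<2\nu$, by (10) and the boundedness of $\tilde f_k$.

Apply the bounds of Appendix B.3, with $\gamma=3$ if $\nu\ge2$ and $\gamma=\nu$ otherwise. Replacing $k$ by $\hat k$ changes $F$ by $O_P(r_nl_n^{1/2})$, uniformly in $x$. By Lemma 1(iii) and linearity in $L$, estimating the mean parameters adds $O_P(n^{-1/2})$. Averaging the true bounded functions over the empirical law of $X$ adds another $O_P(n^{-1/2})$. Lemma 1(i) controls the denominators, and $n^{-1/2}=o(r_n)$. ∎
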